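# A Constant-Factor Approximation for the Minimum Power Partial Multi-Cover Problem in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum power partial multi-cover problem (MinPowerPartMC). Points and sensors lie in a metric space, and each point $x$ has a covering requirement $\kappa(x)$. A sensor $s$ that is switched on with radius $r$ consumes power $f_s+c_sr^\alpha$, where $\alpha\ge 1$ is the same for all sensors. The task is to meet the requirements of at least $k$ points with minimum total power. For every fixed $\alpha$ we give a deterministic polynomial-time algorithm with approximation ratio $C\cdot\Gamma^\alpha$, where $C$ and $\Gamma$ are large absolute constants. The metric, the requirements and the coefficients $f_s,c_s$ are arbitrary. To our knowledge, no ratio independent of the requirements was known for partial coverage, even for identical sensors on the plane, or for sensor-dependent $c_s$, even when all points must be covered. The same algorithm gives a constant approximation for weighted partial multi-cover by prescribed metric balls, provided that the chosen balls may be enlarged by a constant factor.

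**Keywords:** Power · Partial multi-cover · Metric space · Approximation algorithm · LP rounding

## 1 Introduction

The energy spent by a wireless sensor grows with the range it monitors. We use the model in which a sensor $s$ that is switched on with radius $r(s)$ consumes power

$$p(s)=f_s+c_s\cdot r(s)^\alpha. \tag{1}$$

The attenuation factor $\alpha\ge1$ describes the environment, while the start-up cost $f_s$ and the coefficient $c_s$ describe the device. We call the sensors *identical* if all $f_s$ are zero and all $c_s$ are equal.

Sensors fail, so an important point should be watched by several of them. Remote points are expensive to reach, so one may be content with serving $k$ of the points. Together these considerations give the *minimum power partial multi-cover* problem (MinPowerPartMC), in which a point counts as served only if its whole requirement is met.

For general set systems this combination is much harder than either ingredient. Partial cover and multi-cover both have logarithmic approximations. In contrast, under the Exponential Time Hypothesis (ETH), partial set multi-cover cannot be approximated within $O(n^{1/(2(\log\log n)^c)})$ for some constant $c$ [16]. Li, Ran and Zhang [14] proposed MinPowerPartMC as an open problem and asked whether geometry removes this difficulty. We show that it does, and that the triangle inequality is the only geometric property needed.

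### 1.1 Related Works

With identical sensors and unit requirements, full coverage has a $3^\alpha$-approximation in any metric [8] and a PTAS in fixed dimension [5]. For partial coverage on the plane, Li *et al.* [14] obtained ratio $3^\alpha$ by the local ratio method.

For full multi-cover, Bar-Yehuda and Rawitz [2] obtained ratio $3^\alpha\kappa_{\max}$, where $\kappa_{\max}$ is the largest requirement. Their result holds in any metric and allows sensor-dependent $c_s$. For identical sensors, the factor $\kappa_{\max}$ was removed by Bhowmick *et al.*, first on the plane [4] and then in any metric [3]. Huang *et al.* [12] gave a PTAS for identical sensors in fixed dimension. The weighted objective of [2] is explicitly left untreated in [3].

For MinPowerPartMC, Ran *et al.* [15] gave a PTAS for identical sensors on the plane when $\kappa_{\max}$ is a constant. For general set systems, Shi *et al.* [17] gave a bicriteria algorithm. When $k$ is a constant fraction of the number $n$ of points, it serves $(1-\varepsilon)k$ points at cost $O(\kappa_{\max}\log^2 n/\varepsilon)$ times the optimum.

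For prescribed weighted disks on the plane, constant ratios are known separately for multi-cover [1] and for partial cover [13]. The two constraints appear together in fault-tolerant $k$-supplier with outliers, where all balls have the same radius and weight and the budget is strict. For that problem, Chakrabarty *et al.* [6] enlarge the radius by a factor $4t-1$, where $t$ is the number of distinct requirements.

### 1.2 Contribution

We prove that MinPowerPartMC with power function (1) has a $C\cdot\Gamma^\alpha$-approximation in every metric space, for arbitrary requirements and without relaxing $k$ (Theorem 2). This answers the question of [14]. Taking $k=n$ also removes the factor $\kappa_{\max}$ from the weighted result of [2], at the price of a larger constant. The constants are large, and we have not optimized them.

We also treat partial multi-cover by prescribed metric balls with arbitrary positive radii and weights. We find balls of total weight $O(opt)$ that serve $k$ points after their radii are multiplied by an absolute constant (Theorem 3).

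Some enlargement is necessary here. Any set system is a system of unit balls: put a set at distance 1 from its elements and 3 from the other elements, and let all remaining distances be 2. Enlargement by a factor below 3 covers no new element, so by [16] it permits no constant ratio under ETH.

The main new tool is a linear program that tracks residual requirements by both distance scale and sensor weight. It can be rounded with one common threshold at no expected loss in cost, so losses do not accumulate over the scales. A matching argument then turns the rounded solution into distinct sensors.

Several ingredients are borrowed. Greedy nets go back to Hochbaum and Shmoys [11], and their LP-guided form is from [7]. Threshold rounding is standard for prize-collecting problems [18]. Interpolating between two solutions and cutting a tree into cheap pieces is familiar from the $k$-MST problem [9, 10]. The two purchases in Lemma 4 are similar in spirit to the shared and private servers of [3].

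## 2 The Problem and a Preprocessing

Throughout, $X$ is a set of $n$ points, $\mathcal S$ is a set of $m$ sensors, and $d$ is a metric on $X\cup\mathcal S$. Each point $x$ has a requirement $\kappa(x)\in\{1,\dots,m\}$, and $1\le k\le n$. A point is *satisfied* if at least $\kappa(x)$ distinct sensors cover it. We write $opt$ for the optimal value of the problem under discussion. As usual, we assume that $\alpha$-th powers can be evaluated.

**Definition 1 (MinPowerPartMC).** *Each sensor has coefficients $f_s\ge0$ and $c_s>0$. A sensor that is off costs nothing and covers nothing. A sensor that is on has a radius $r(s)\ge 0$, covers the points within distance $r(s)$, and consumes the power (1). The goal is to satisfy at least $k$ points with minimum total power.*

**Definition 2 (Ball problem).** *Each sensor has a prescribed radius $r_s>0$ and a weight $\omega_s>0$. The goal is to choose sensors of minimum total weight that satisfy at least $k$ points. We assume that this is possible.*

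The preprocessing reduces both problems to a discrete one.

**Definition 3 (Level problem).** *We are given radii $\rho_i=10^i\rho_0$ for $0\le i\le L$, with $\rho_L$ at least the diameter of $X\cup\mathcal S$, and positive multipliers $\varphi_1,\dots,\varphi_L$ with $\varphi_{i+1}\ge4\varphi_i$. Each sensor has a weight $w_s$, which is an integer power of 2, and a lowest level $\lambda_s\in\{1,\dots,L\}$.*

*An assignment switches on some sensors and gives each a level $\ell(s)\in\{\lambda_s,\dots,L\}$, at cost $w_s\varphi_{\ell(s)}$. Such a sensor covers $x$ with dilation $g$ if $d(s,x)\le g\rho_{\ell(s)}$. The goal is to satisfy at least $k$ points with dilation 1 at minimum total cost.*

**Lemma 1.** *Let $a,g\ge1$ be constants. Suppose a polynomial-time algorithm for the level problem satisfies $k$ points with dilation $g$ at cost at most $a\cdot opt$. Then one can find in polynomial time*

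*(a) a feasible solution of MinPowerPartMC with $\sum_{s\text{ on}}\big(f_s+c_s(r(s)/(100g))^\alpha\big)\le 8a\cdot opt$;*

*(b) for the ball problem, sensors of total weight at most $2a\cdot opt$ that satisfy $k$ points when their radii are multiplied by $10g$.*

*Proof.* In both reductions, $L$ is the smallest integer such that $L\ge\max_s\lambda_s$ and $\rho_L$ is at least the diameter. It is polynomial in the input size.

(a) The case $opt=0$ is solved by switching on all sensors with $f_s=0$ at radius 0. Otherwise $opt\ge\eta$, where $\eta$ is the smallest positive number among the $f_s$ and the $c_sd(s,x)^\alpha$. Replace every $f_s=0$ by $\eta/m$. This at most doubles the optimum.

Let $a_s=(f_s/c_s)^{1/\alpha}$, $\rho_0=\min_s a_s/2$ and $\varphi_i=\rho_i^\alpha$. Define $\lambda_s$ by $\rho_{\lambda_s-2}<a_s\le\rho_{\lambda_s-1}$, and put $\tilde w_s=f_s/\varphi_{\lambda_s}$. Then
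$$c_s100^{-\alpha}<\tilde w_s\le c_s10^{-\alpha}.$$
Let $w_s$ be $\tilde w_s$ rounded down to a power of 2.

Give a sensor of radius $r$ in an optimal solution the smallest level $i\ge\lambda_s$ with $\rho_i\ge r$. If $i=\lambda_s$, it costs at most $f_s$. Otherwise $\rho_i<10r$, and it costs at most $c_sr^\alpha$. So the level instance has optimum at most $2\,opt$.

Conversely, give a sensor of level $i$ in the output the radius $g\rho_i$. Since $f_s+c_s(\rho_i/100)^\alpha\le2\tilde w_s\varphi_i\le4w_s\varphi_i$, the claim follows.

(b) Let $\rho_0=\min_s r_s/2$ and define $\lambda_s$ by $\rho_{\lambda_s-1}<r_s\le\rho_{\lambda_s}$. Put $\varphi_i=K^i$ with $K=4+\lceil 2a\sum_s\omega_s/\min_s\omega_s\rceil$. Let $w_s$ be $\omega_s/\varphi_{\lambda_s}$ rounded down to a power of 2.

The level instance has optimum at most $opt$. A sensor above its lowest level would cost more than $K\omega_s/2>a\cdot opt$, so the output uses only lowest levels. The claim follows from $\omega_s\le2w_s\varphi_{\lambda_s}$ and $\rho_{\lambda_s}<10r_s$. □

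From now on we work with the level problem. We guess a number $B$ with $opt\le B\le2\,opt$.

## 3 An LP Rounding Algorithm

We first develop the steps of the algorithm for a fixed $B$, and then assemble them.

### 3.1 Algorithm After the Preprocessing

There are four steps.

(i) Solve a linear program that buys fractional *tokens*. A token pays for one sensor of a given level and weight, without naming the sensor.

(ii) Round with a threshold $\tau$, obtaining a set of points $Z_\tau$ and a set of tokens.

(iii) Split $Z_\tau$ into groups, and give each group *funds* of total price $O(B)$.

(iv) Spend the funds of a constant number of groups on actual sensors.

For $x\in X$ and $\beta\ge1$, let
$$N_i^\beta(x)=\{s\in\mathcal S:\lambda_s\le i,\ d(s,x)\le\beta\rho_i\},\qquad N_i(x)=N_i^1(x).$$
These sets grow with $i$. They are empty for $i\le0$, and $N_L(x)=\mathcal S$. For a function $\psi$ on sensors, $\psi(T)$ means $\sum_{s\in T}\psi(s)$.

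A *$\delta$-net of $Y\subseteq X$ with priority $g$* is built as follows. Scan $Y$ in nonincreasing order of $g$, and make a point a *center* if its distance from all earlier centers exceeds $\delta$. Each $v\in Y$ is then assigned a center $u$ with $d(u,v)\le\delta$ and $g(u)\ge g(v)$. The balls of radius $\delta/2$ around the centers are disjoint.

**The linear program.** The *price* of $s$ for $x$ is $\pi_x(s)=w_s\varphi_i$, where $i$ is the smallest level with $s\in N_i(x)$. A *plan* of $x$ is a set $T$ of exactly $\kappa(x)$ sensors with $\pi_x(T)\le B$. Let $\Theta=\{w_s:s\in\mathcal S\}\cup\{\infty\}$. For $x,v\in X$, $0\le i\le L$ and $\theta\le\theta'$ in $\Theta$, define

$$
\begin{aligned}
\mathrm{res}_i(x,T,\theta)&=\kappa(x)-|\{s\in T\cap N_i(x):w_s\ge\theta\}|,\\
\mathrm{cap}_i(v,\theta)&=\max\{\mathrm{res}_i(x,T,\theta): d(x,v)\le4\rho_i,\ T\text{ a plan of }x\},\\
\nu_i(v,\theta,\theta')&=|\{s\in N_i^5(v):\theta\le w_s<\theta'\}|.
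\end{aligned}
$$

The maximum of an empty set is taken to be 0. The caps are computable in polynomial time. Indeed, to test whether a plan has exactly $j$ members in a given set, take the $j$ cheapest sensors inside that set and the $\kappa(x)-j$ cheapest outside it.

For $v\in X$, $\theta\in\Theta$ and $1\le t\le m$, there are variables $z(v,i,\theta,t)\in[0,1]$ for $0\le i\le L$, and $y(v,i,\theta,t)\ge0$ for $1\le i\le L$. By convention, $z=0$ when $t>m$, and $y=0$ when $\theta=\infty$.

Informally, $z=1$ says that a residual requirement of at least $t$ remains near $v$ after the sensors of weight at least $\theta$ in the first $i$ levels are counted. The variable $y$ buys a token for the $t$-th unit of that requirement. The program minimizes $\sum_{v,i,t}\sum_{\theta<\infty}\theta\varphi_i\,y(v,i,\theta,t)$ subject to

$$\sum_{x\in X}z(x,0,\infty,\kappa(x))\ge k,\tag{2}$$

$$z\big(v,i-1,\theta',t+\nu_{i-1}(v,\theta,\theta')\big)\le z(v,i,\theta,t)+\sum_{u:\,d(u,v)\le3\rho_i}y(u,i,\theta,t)\quad(i\ge1,\ \theta\le\theta'),\tag{3}$$

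$$z(v,i,\theta,t+1)\le z(v,i,\theta,t),\tag{4}$$

$$z(v,i,\theta,t)=0\quad\text{if }t>\mathrm{cap}_i(v,\theta).\tag{5}$$

**Lemma 2.** *If $B\ge opt$, the program has a feasible solution of value at most $3B$.*

*Proof.* Let $\ell$ be an optimal assignment and $Z^*$ the set of points it satisfies. For each $x\in Z^*$, choose a set $T_x$ of $\kappa(x)$ sensors covering $x$. It is a plan of $x$. Write $\mathrm{res}_i(x,\theta)$ for $\mathrm{res}_i(x,T_x,\theta)$. We construct integers $M_i^*(v,\theta)\ge0$ with the following property.

$(*)$ If $M_i^*(v,\theta)>0$, then $M_i^*(v,\theta)\le\mathrm{res}_i(x,\theta)$ for some $x\in Z^*$ with $d(x,v)\le4\rho_i$.

Let $M_0^*(v,\theta)=\kappa(v)$ for $v\in Z^*$, and 0 otherwise. For $i\ge1$ and a fixed $\theta$, put

$$
\begin{aligned}
D(v)&=\max_{\theta'\ge\theta}\big(M_{i-1}^*(v,\theta')-\nu_{i-1}(v,\theta,\theta')\big),\\
P(v)&=\{s\in N_i^{1.5}(v): s\text{ is on},\ \ell(s)\ge i,\ w_s\ge\theta\}.
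\end{aligned}
$$

Take a $3\rho_i$-net of $X$ with priority $D$. If $v$ is assigned the center $u$, set $M_i^*(v,\theta)=\max\{0,D(u)-|P(u)|\}$. For each center $u$, set $y(u,i,\theta,t)=1$ for all $t$ with $\max\{0,D(u)-|P(u)|\}<t\le D(u)$. All other $y$ are 0. For $\theta=\infty$ the set $P(u)$ is empty, so no token is bought.

To verify $(*)$, suppose $M_i^*(v,\theta)>0$, and let $\theta'$ attain the maximum in $D(u)$. Then $M_{i-1}^*(u,\theta')>0$. By induction it is at most $\mathrm{res}_{i-1}(x,\theta')$ for some $x\in Z^*$ with $d(x,u)\le4\rho_{i-1}$. Since $N_{i-1}(x)\subseteq N_{i-1}^5(u)$, we get $D(u)\le\mathrm{res}_{i-1}(x,\theta)$.

Every sensor of $T_x\cap(N_i(x)\setminus N_{i-1}(x))$ has level at least $i$ and lies within $1.4\rho_i$ of $u$. Those of weight at least $\theta$ therefore belong to $P(u)$. Hence $D(u)-|P(u)|\le\mathrm{res}_i(x,\theta)$. As $d(x,v)\le3.4\rho_i$, property $(*)$ holds.

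Set $z(v,i,\theta,t)=1$ if $t\le M_i^*(v,\theta)$, and 0 otherwise. Constraints (2) and (4) are immediate, and (5) follows from $(*)$. If the left side of (3) is 1, then $t\le D(v)\le D(u)$ for the center $u$ of $v$. So either $t\le M_i^*(v,\theta)$ or $y(u,i,\theta,t)=1$, which gives (3).

For fixed $i$ and $\theta$, the sets $P(u)$ of different centers are disjoint. The value is therefore at most
$$\sum_{s\text{ on}}\ \sum_{i\le\ell(s)}\ \sum_{\theta\le w_s}\theta\varphi_i\le\sum_{s\text{ on}}2w_s\cdot\tfrac43\varphi_{\ell(s)}\le3B.\qquad\square$$

**Rounding.** Fix a feasible solution $(z,y)$ of value at most $3B$. A token has a position in $X$, a level $i$ and a finite weight $\theta$, and its price is $\theta\varphi_i$.

**Algorithm 1.** $Round(\tau)$, for $\tau\in(0,1]$.

1. Let $Z_\tau=\{x:z(x,0,\infty,\kappa(x))\ge\tau\}$.
2. For each $i\ge1$, $\theta\in\Theta$ and $t$:
   - Let $g(v)=\max_{\theta'\ge\theta}z\big(v,i-1,\theta',t+\nu_{i-1}(v,\theta,\theta')\big)$.
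   - Take a $6\rho_i$-net of $X$ with priority $g$, breaking ties independently of $\tau$.
   - At each center $u$ with $z(u,i,\theta,t)<\tau\le g(u)$, place a token of level $i$ and weight $\theta$.

By (3), no token is placed when $\theta=\infty$. Let $W_\tau$ be the total price of the tokens. Let $M_i^\tau(v,\theta)$ be the largest $t$ with $z(v,i,\theta,t)\ge\tau$, or 0 if there is none.

**Lemma 3.** *(a) $\int_0^1|Z_\tau|\,d\tau\ge k$ and $\int_0^1W_\tau\,d\tau\le3B$.*

*(b) Let $v\in X$, $i\ge1$ and $\theta\le\theta'$. Let $q$ be the number of tokens of level $i$ and weight $\theta$ within $6\rho_i$ of $v$. Then some $u\in X$ with $d(u,v)\le6\rho_i$ satisfies*
$$M_{i-1}^\tau(v,\theta')\le\nu_{i-1}(v,\theta,\theta')+q+M_i^\tau(u,\theta).$$

*Proof.* (a) The first inequality is (2). For fixed $(i,\theta,t)$, a center $u$ receives a token for an interval of thresholds. By (3), the length of this interval is at most $\sum_{u':\,d(u',u)\le3\rho_i}y(u',i,\theta,t)$. These neighborhoods are disjoint for different centers, which gives the second inequality.

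(b) Choose $u$ to maximize $M_i^\tau(\cdot,\theta)$ within distance $6\rho_i$ of $v$. Consider an integer $t$ with
$$M_i^\tau(u,\theta)<t\le M_{i-1}^\tau(v,\theta')-\nu_{i-1}(v,\theta,\theta').$$
In the net for $(i,\theta,t)$ we have $g(v)\ge\tau$ by (4), so the center $u'$ of $v$ has $g(u')\ge\tau$. By the choice of $u$, we also have $z(u',i,\theta,t)<\tau$. Thus each such $t$ contributes its own token to $q$. □

**Splitting.** The set $Z_\tau$ may contain far more than $k$ points, and $W_\tau$ may far exceed $B$. Keeping only part of $Z_\tau$ need not reduce the price in proportion, because tokens of high level are shared. We will show that all tokens above a given level can be replaced locally at price $O(B)$.

We start with an exchange lemma. Buying the cheapest sensors of a region may be useless to a point that already counts them at a lower level. All points with this difficulty are close to each other, so one further purchase deals with them.

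**Lemma 4.** *Let $\mathcal T\subseteq\mathcal S$, let $\psi$ be a positive function on $\mathcal T$, and let $b\ge0$, $\beta\ge1$ and $j\le L$. One can compute a set $J\subseteq\mathcal T$ with $\psi(J)\le4b$ and a point $x_0\in X$ with the following property.*

*For every $x\in X$, every $H\subseteq N_j^\beta(x)$ and every $T\subseteq\mathcal T\setminus H$ with $\psi(T)\le b$, there are disjoint sets $T'\subseteq J\setminus H$ and $T''\subseteq T\cap N_j^{5\beta}(x)$ with $|T'|+|T''|=|T|$. Moreover, if $T''\neq\emptyset$ then $d(x,x_0)\le2\beta\rho_j$.*

*Proof.* Order $\mathcal T$ by nondecreasing $\psi$, and let $J_1$ be the longest initial segment with $\psi(J_1)\le3b$. Call $x$ *heavy* if $\psi(J_1\cap N_j^\beta(x))>\psi(J_1)/2$.

If no point is heavy, take $J=J_1$ and any $x_0$. Otherwise choose a heavy point $x_0$ and put $\hat H=N_j^{3\beta}(x_0)$. Let $J_2$ be the longest initial segment of $\mathcal T\setminus\hat H$ with $\psi(J_2)\le b$, and take $J=J_1\cup J_2$.

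Suppose $x$ is not heavy. We take $T''=\emptyset$ and show that $|J_1\setminus H|\ge|T|$. This is clear if $T\subseteq J_1$. Otherwise the first sensor after $J_1$ has value at most $b$, so $\psi(J_1)>2b$. Hence $\psi(J_1\setminus H)>b\ge\psi(T)$. Since $J_1\setminus H$ is an initial segment of $\mathcal T\setminus H$, it has at least $|T|$ members.

Suppose $x$ is heavy. Then $N_j^\beta(x)$ meets $N_j^\beta(x_0)$, so $d(x,x_0)\le2\beta\rho_j$ and $H\subseteq\hat H\subseteq N_j^{5\beta}(x)$. Take $T''=T\cap\hat H$. By the choice of $J_2$ we have $|J_2|\ge|T\setminus\hat H|$, and we choose $T'$ inside $J_2$. □

The next lemma supplies the replacement for the high levels.

**Lemma 5.** *For $v\in X$ and $0\le h<L$, one can compute disjoint sets $J_i\subseteq N_i^{201}(v)$, for $\max\{h,1\}\le i\le L$, with $\sum_iw(J_i)\varphi_i\le4B$. Their union $J$ satisfies*
$$\mathrm{res}_h(x,T,\theta)\le\big|J\cup\{s\in N_h(x):w_s<\theta\}\big|$$
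*for every $x$ with $d(x,v)\le200\rho_h$, every plan $T$ of $x$ and every $\theta\in\Theta$.*

*Proof.* Let $i(s)$ be the smallest level $i\ge\max\{h,1\}$ with $s\in N_i^{201}(v)$. Apply Lemma 4 with $\mathcal T=\mathcal S$, $\psi(s)=w_s\varphi_{i(s)}$, $b=B$, $\beta=1$ and $j=h-1$. Put $J_i=\{s\in J:i(s)=i\}$.

Given $x$ and $T$, let $H=T\cap N_{h-1}(x)$. For $s\in T\setminus H$, the smallest $i$ with $s\in N_i(x)$ is at least $\max\{h,1\}$, and $d(s,v)\le\rho_i+200\rho_h\le201\rho_i$. So $\psi(s)\le\pi_x(s)$, and $\psi(T\setminus H)\le B$.

Let $T',T''$ be the sets that Lemma 4 gives for $T\setminus H$. Then $H,T',T''$ are disjoint and have $\kappa(x)$ members in total. Also $T''\subseteq T\cap N_{h-1}^5(x)\subseteq T\cap N_h(x)$. Hence $\kappa(x)\le|J\cup(T\cap N_h(x))|$. Subtracting the number of sensors of weight at least $\theta$ in $T\cap N_h(x)$ proves the claim. □

We call $(J_i)$ the *tail* of $(v,h)$, and set $J_i=\emptyset$ for the smaller levels. Fix $\tau$, and let $b_i(x)$ be the total weight of the level-$i$ tokens within $7\rho_i$ of $x$. From now on, $\gamma=400$.

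The following lemma is the key to the analysis. It shows that the tokens of low level, together with a tail, pay for $\kappa(x)$ *distinct* sensors.

**Lemma 6.** *Let $x\in Z_\tau$, $0\le h<L$ and $v\in X$ with $d(x,v)\le180\rho_h$. Let $(J_i)$ be the tail of $(v,h)$. Then there are disjoint sets $T_i\subseteq N_i^\gamma(x)$, $1\le i\le L$, with $\kappa(x)$ members in total, such that $w(T_i)\le b_i(x)+w(J_i)$ for $i\le h$, and $w(T_i)\le w(J_i)$ for $i>h$.*

*Proof.* Form a bipartite graph with $\mathcal S$ on one side. The other side contains

- for each $i\le h$, the level-$i$ tokens within $7\rho_i$ of $x$, called *ordinary*;
- for each $i$ and each $s\in J_i$, a new *tail token* of level $i$ and weight $w_s$.

Join a token of level $i$ and weight $\theta$ to all sensors of $N_i^\gamma(x)$ of weight at most $\theta$. The tail token of $s$ is adjacent to $s$, because $201+180\le\gamma$.

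A matching of size $\kappa(x)$ proves the lemma: let $T_i$ consist of the sensors matched to tokens of level $i$. By Kőnig's theorem, it suffices to show that every vertex cover has at least $\kappa(x)$ vertices.

Let a vertex cover consist of sensors $A$, ordinary tokens $Q_1$ and tail tokens $Q_2$. For $0\le i\le h$, put
$$\theta_i=\min\{w_s:s\in N_i^\gamma(x)\setminus A\},$$
with $\min\emptyset=\infty$. Then $\infty=\theta_0\ge\theta_1\ge\dots\ge\theta_h$. A token of level at least $i$ and weight at least $\theta_i$ is adjacent to a sensor outside $A$, so it belongs to the cover.

Start with $u_0=x$. For $i=1,\dots,h$, apply Lemma 3(b) to $u_{i-1}$ and the pair $\theta_i\le\theta_{i-1}$, obtaining a point $u_i$ and a token count $q_i$. Since $\kappa(x)\le M_0^\tau(x,\infty)$, adding the inequalities gives

$$\kappa(x)\le\sum_{i=1}^hq_i+\sum_{i=1}^h\nu_{i-1}(u_{i-1},\theta_i,\theta_{i-1})+M_h^\tau(u_h,\theta_h).\tag{6}$$

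By induction, $u_i$ and the tokens counted by $q_i$ lie within $6\rho_i+7\rho_{i-1}\le7\rho_i$ of $x$. Let $A^-=\{s\in A:w_s<\theta_h\}$ and $A^+=A\setminus A^-$. We bound the three terms of (6).

The tokens counted by $q_i$ are ordinary tokens of level $i$ and weight $\theta_i$. So the first term is at most $|Q_1|$.

A sensor counted by $\nu_{i-1}(u_{i-1},\theta_i,\theta_{i-1})$ lies in $N_{i-1}^{12}(x)$ and has weight in $[\theta_i,\theta_{i-1})$. It therefore belongs to $A^+$. These weight intervals are disjoint, so the second term is at most $|A^+|$.

If the third term is positive, then by (5) it is at most $\mathrm{res}_h(x',T,\theta_h)$ for some plan $T$ of a point $x'$ with $d(x',u_h)\le4\rho_h$. We have $d(x',x)\le11\rho_h$ and $d(x',v)\le200\rho_h$. Every sensor of $N_h(x')\subseteq N_h^{12}(x)$ with weight below $\theta_h$ lies in $A^-$. Lemma 5 now gives
$$M_h^\tau(u_h,\theta_h)\le|A^-|+|J\setminus A^-|.$$

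Let $s\in J\setminus A^-$. If $w_s\ge\theta_h$, its tail token has level at least $h$ and weight at least $\theta_h$, so it lies in $Q_2$. If $w_s<\theta_h$, then $s\notin A$, and its tail token lies in $Q_2$ because it is adjacent to $s$. Thus $|J\setminus A^-|\le|Q_2|$.

Altogether, $\kappa(x)\le|Q_1|+|A|+|Q_2|$. □

A *fund* is a triple $(v,i,b)$ with $v\in X$, $1\le i\le L$ and $b\ge0$. Its price is $b\varphi_i$. A family $\mathcal K$ of funds *supports* $x$ if there are disjoint sets $T_i\subseteq N_i^\gamma(x)$, with $\kappa(x)$ members in total, such that each nonempty $T_i$ satisfies $w(T_i)\le b$ for some $(v,i,b)\in\mathcal K$ with $d(x,v)\le\gamma\rho_i$.

**Lemma 7.** *In polynomial time, one can partition $Z_\tau$ into at most $W_\tau/B+1$ groups and give each group a family of funds, of total price at most $12B$, that supports all its points.*

*Proof.* Assume $Z_\tau\ne\emptyset$. We build a tree whose leaves, of level 0 and price 0, are the points of $Z_\tau$.

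For $i=1,\dots,L$, take a $14\rho_i$-net of $Z_\tau$ with priority $b_i$. For each node of level $i-1$, consider the centers assigned to the leaves below it, and let $u$ be one with the largest $b_i(u)$. The parent of the node is $(u,i)$, which has level $i$ and price $b_i(u)\varphi_i$. At level $L$ there is only one center, so we obtain a tree. It has three properties.

- If the leaf $x$ is below $(u,i)$, then $b_i(x)\le b_i(u)$, by the choice of parents.
- If the leaf $x$ is below $(u,i)$, then $d(x,u)\le18\rho_i$. Indeed, the child containing $x$ has a leaf within $14\rho_i$ of $u$, and by induction that leaf is within $36\rho_{i-1}$ of $x$.
- The total price of the nodes is at most $W_\tau$, since the balls of radius $7\rho_i$ around the level-$i$ centers are disjoint.

We now cut the tree from the bottom up. A *bundle* consists of some leaves and the nodes they have passed through. Its price is the total price of those nodes. Each node passes to its parent at most one bundle, of price less than $B$. A leaf passes itself.

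An internal node $\sigma$ merges the incoming bundles one at a time. Whenever the current price reaches $B$, it closes the bundle with *top* $\sigma$ and starts a new one. Suppose a nonempty bundle remains at the end. If $\sigma$ is the root, or if the prices of the bundle and of $\sigma$ add up to at least $B$, this bundle is also closed with top $\sigma$. Otherwise $\sigma$ joins the bundle and passes it up.

Each closed bundle has price less than $2B$, not counting its top. Charge it to its own nodes, and also to its top if it was the remaining bundle there. No node is charged twice, and all bundles but at most one receive a charge of at least $B$. So there are at most $W_\tau/B+1$ closed bundles. Their leaf sets are the groups.

Consider a bundle with top $(v,h+1)$, and let $(J_i)$ be the tail of $(v,h)$. Give its group the funds

- $(u,i,2b_i(u))$ for each internal node $(u,i)$ of the bundle;
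- $(v,i,2w(J_i))$ for each $i\ge\max\{h,1\}$.

Their total price is at most $4B+8B$. A point $x$ of the group has its ancestors of levels $1,\dots,h$ in the bundle, and $d(x,v)\le18\rho_{h+1}=180\rho_h$. Take the sets $T_i$ of Lemma 6. Since $b_i(x)+w(J_i)\le\max\{2b_i(x),2w(J_i)\}$, they show that $x$ is supported. □

**Spending the funds.** Different points may need different sensors from the same fund. Algorithm 2 serves all of them at once, without knowing their sets $T_i$.

**Algorithm 2.** $Spend(\mathcal K)$.

For $i=L,L-1,\dots,1$, let $E$ be the set of sensors switched on in earlier rounds. For each fund $(v,i,b)\in\mathcal K$ do the following.

1. Apply Lemma 4 with $\mathcal T=N_i^{7\gamma}(v)\setminus E$, $\psi=w$, budget $2b$, $\beta=\gamma$ and $j=i-1$, obtaining $J$ and $x_0$.
2. Switch on the sensors of $J$ at level $i$.
3. If $i>1$, add the fund $(x_0,i-1,2b)$ to $\mathcal K$.

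**Lemma 8.** *Algorithm 2 satisfies, with dilation $9\gamma$, every point supported by the input family. Its cost is at most 16 times the total price of that family.*

*Proof.* A fund of price $b\varphi_i$ buys sensors of cost at most $8b\varphi_i$. It creates at most one new fund, of price $2b\varphi_{i-1}\le b\varphi_i/2$. Summing the geometric series gives the cost bound.

Fix a supported point $x$ with its sets $T_i$, and let $U=\emptyset$. We modify these sets so that the following holds before round $i$.

(a) The sets $U,T_1,\dots,T_i$ are disjoint and have $\kappa(x)$ members in total.

(b) $U\subseteq E$, and each sensor of $U$ covers $x$ with dilation $9\gamma$.

(c) The sets $T_1,\dots,T_{i-1}$ are unchanged.

(d) $T_i\subseteq N_i^{5\gamma}(x)$. If $T_i\neq\emptyset$, then $w(T_i)\le2b$ for some fund $(v,i,b)$ with $d(x,v)\le2\gamma\rho_i$.

This is true for $i=L$. If $T_i$ is empty, nothing has to be changed in round $i$.

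Otherwise let $(v,i,b)$ be the fund in (d). Put $H=T_1\cup\dots\cup T_{i-1}\subseteq N_{i-1}^\gamma(x)$ and $T=T_i\setminus E$. Then $T\subseteq\mathcal T\setminus H$ and $w(T)\le2b$, so Lemma 4 gives sets $T'$ and $T''$. Add $(T_i\cap E)\cup T'$ to $U$, and add $T''$ to $T_{i-1}$. When $i=1$, the set $T''\subseteq N_0^{5\gamma}(x)$ is empty.

The set $T'$ avoids $E$, $H$ and $T''$, so (a) is preserved. The sensors added to $U$ are on at level at least $i$ and lie within $9\gamma\rho_i$ of $x$, which gives (b). Property (c) is clear, and so is (d) if $T''=\emptyset$.

If $T''\neq\emptyset$, then $T''\subseteq N_{i-1}^{5\gamma}(x)$, and the new fund $(x_0,i-1,2b)$ lies within $2\gamma\rho_{i-1}$ of $x$. Let $b'$ be the budget of the fund for the original $T_{i-1}$, or 0 if that set was empty. The enlarged set has weight at most $b'+2b\le2\max\{b',2b\}$. So one of these two funds gives (d).

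After round 1, the set $U$ consists of $\kappa(x)$ sensors covering $x$. □

### 3.2 The Whole Algorithm

It remains to choose the groups. The output of Algorithm 1 changes only when $\tau$ passes the value of a variable $z$, so there are polynomially many different outputs.

By Lemma 3(a), some probability distribution on these outputs has expected $|Z_\tau|$ at least $k$ and expected $W_\tau$ at most $3B$. Minimizing the expected $W_\tau$ subject to the first condition is a linear program with two constraints besides nonnegativity. A basic optimal solution therefore gives $\tau_1\ge\tau_2$ and $\mu\in[0,1]$ with

$$(1-\mu)|Z_{\tau_1}|+\mu|Z_{\tau_2}|\ge k,\qquad(1-\mu)W_{\tau_1}+\mu W_{\tau_2}\le3B.\tag{7}$$

Note that $Z_{\tau_1}\subseteq Z_{\tau_2}$.

**Algorithm 3.** The algorithm for the level problem.

For each power of two $B$ between $\min_sw_s\varphi_{\lambda_s}$ and $2\varphi_L\sum_sw_s$, do the following. Return the cheapest assignment found.

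1. Solve the program (2)–(5). Skip $B$ if the program is infeasible or its value exceeds $3B$.
2. Find $\tau_1,\tau_2,\mu$ satisfying (7).
3. Split $Z_{\tau_1}$ and $Z_{\tau_2}$ by Lemma 7. Let $G$ be the number of groups of $Z_{\tau_2}$.
4. If $\mu\ge1/2$, select all groups of $Z_{\tau_2}$. Otherwise select all groups of $Z_{\tau_1}$, together with the $\lceil\mu G\rceil$ groups of $Z_{\tau_2}$ that have the most points outside $Z_{\tau_1}$.
5. Run Algorithm 2 on the funds of the selected groups.

**Theorem 1.** *Algorithm 3 runs in polynomial time. It satisfies at least $k$ points of the level problem with dilation 3600, at cost at most $3072\cdot opt$.*

*Proof.* The program has $O(nLm^2)$ variables and polynomially many constraints. All other steps are polynomial, and so is the number of guesses. Consider a value of $B$ that is not skipped.

If $\mu\ge1/2$, then (7) gives $|Z_{\tau_2}|\ge k$ and $W_{\tau_2}\le6B$. So at most 7 groups are selected.

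If $\mu<1/2$, the selected groups contain at least $|Z_{\tau_1}|+\mu|Z_{\tau_2}\setminus Z_{\tau_1}|\ge k$ points. By (7), $W_{\tau_1}+\mu W_{\tau_2}\le6B$. So the number of selected groups is at most
$$\Big(\frac{W_{\tau_1}}B+1\Big)+\mu\Big(\frac{W_{\tau_2}}B+1\Big)+1<9.$$

In both cases, the selected funds have price at most $8\cdot12B$ and support at least $k$ points. By Lemma 8, these points are satisfied with dilation $9\gamma=3600$ at cost at most $1536B$. By Lemma 2, a guess with $opt\le B\le2\,opt$ is not skipped. □

Combining Theorem 1 with Lemma 1 gives the two main results.

**Theorem 2.** *Let $C=24576$ and $\Gamma=360000$. For every fixed $\alpha\ge1$, there is a deterministic polynomial-time algorithm that, for any instance of MinPowerPartMC in any metric space, finds a feasible solution with*
$$\sum_{s\text{ on}}\Big(f_s+c_s\big(r(s)/\Gamma\big)^\alpha\Big)\le C\cdot opt.$$
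*In particular, its approximation ratio is at most $C\cdot\Gamma^\alpha$.*

**Theorem 3.** *For any feasible instance of the ball problem in any metric space, one can find in deterministic polynomial time a set of balls of total weight at most $6144\cdot opt$ that satisfies at least $k$ points after all radii are multiplied by $36000$.*

## 4 Conclusion

We have shown that, for each fixed attenuation factor, minimum power partial multi-cover has a constant-factor approximation in every metric space. The requirements, start-up costs and coefficients are arbitrary. Thus the hardness of partial multi-cover on general set systems does not carry over to the power model.

Three questions remain. The first is how far the base $\Gamma$ can be reduced, and in particular whether the ratio $3^\alpha$ of [14] can be approached for arbitrary requirements. The second concerns sensors with different attenuation factors or unrelated power functions. Our proof does not cover them, because Lemma 6 uses one ordering of the sensors by weight at all levels. The third is whether partial multi-cover by prescribed weighted disks on the plane has a constant approximation without any enlargement.
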